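\documentclass[aps,preprint,amsmath,amssymb]{revtex4-1}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Limit of the one-matrix description of RNA island diagrams with attractive stacking}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The number of RNA island diagrams with prescribed island sizes is a one-matrix integral of Chebyshev polynomials. We determine how closely a formula of this kind can follow the partition function when each stem carries a chemical potential $\mu<0$. For bounded $|\mu|$, bounded island sizes and long backbones, the best possible worst-case error in the free energy per nucleotide is of order $\mu^2$. A transfer matrix of size independent of the length attains this order. An error below a small multiple of $\mu^2$ requires a size exponential in the length, even for islands of size one and two. The construction behind the lower bound also shows that island sizes alone can program a fold. For every $\mu<0$ in a bounded range and large $n$, any branching pattern of $n$ helices can be made to form with high probability using $O(\mu^{-2}n\log n)$ paired nucleotides of a single kind.
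\end{abstract}

\maketitle

%===================
\section{Introduction}
%===================

An RNA molecule folds by forming base pairs between different parts of its own backbone. The secondary structure records these pairs as non-crossing arcs over a line, and it owes much of its stability to the stacking of neighboring pairs. Chemical probing indicates which nucleotides are paired, although it does not reveal their partners \cite{DLMW}. It is therefore natural to study the structures that share a given pattern of paired and unpaired positions.

Choi, Rim and Um \cite{CRU} described this pattern by its {\it islands}, the maximal runs of paired nucleotides. The unpaired region between two islands is a {\it bridge}, and its nucleotides are ignored. We call the list $W=(k_1,\dots,k_I)$ of island sizes a {\it profile}, and $|W|=\sum_a k_a$ its length. We write $W^*$ for the reversed profile and $AB$ for two profiles joined by a bridge. An {\it island diagram} on $W$ is a non-crossing perfect matching of its nucleotides with no arc inside an island. Using the Gaussian matrix model, they found that the number of such diagrams is
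\be
Z_0(W)=\int \prod_{a=1}^I U_{k_a}(s/2)\,d\sigma(s),
\qquad d\sigma=\frac{\sqrt{4-s^2}}{2\pi}\,ds\quad (|s|\le2),
\label{cheb}
\ee
where $U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$. By the product rule for these polynomials, $Z_0(W)>0$ exactly when $|W|$ is even and no island exceeds $|W|/2$.

The same work gives each stem a fugacity $e^\mu$ and fits $\mu\simeq-3.6$ to data. The fugacity is inserted only after the sum over island sizes, and the later enumerations \cite{Choi,BKZ} also sum over them. In this paper we ask how far \eqref{cheb} itself can be improved to include it.

A {\it stacking} consists of two arcs $(i,j)$ and $(i+1,j-1)$ such that $i,i+1$ share an island and $j-1,j$ share an island. A {\it stem} is a maximal chain of stacked arcs, so a diagram with $\ell$ arcs and $k$ stems has $\ell-k$ stackings. Up to the factor $e^{\mu\ell}$, the partition function of a profile of length $2\ell$ is
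\be
Z(W)=\sum_{\text{diagrams on }W}(1+v)^{\ell-k},\qquad v=e^{-\mu}-1 .
\label{Z}
\ee
We take $-\mu_0\le\mu<0$, where $\mu_0$ is arbitrary but fixed. Then $v/|\mu|$ lies between $1$ and a constant.

To say what an improved formula could be, consider a function $F$ on the profiles with length at most $N$ and island sizes at most $K$. Its {\it rank} is the least $D$ for which one can write
\be
F(AB)=\sum_{r=1}^D f_r(A)\,\tilde f_r(B)\qquad\text{whenever } |A|+|B|\le N .
\ee
It has {\it error} at most $\varepsilon$ if
\be
e^{-\varepsilon N}Z(W)\le F(W)\le e^{\varepsilon N}Z(W)\qquad\text{whenever } Z(W)>0 .
\ee
A one-matrix model, with any potential and any functions of the matrix as island operators, is symmetric in the islands. It therefore has rank at most $(N+1)^K$. One may also replace the integrand of \eqref{cheb} by the trace of a product of $d\times d$ transfer matrices whose entries are polynomials of degree at most $p$. The rank is then at most $d^2(pN+1)$. The formula \eqref{cheb} as it stands has error at most $|\mu|/2$.

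We prove the following three statements. In the first two, $K\ge2$, the constants $c,C>0$ depend only on $K$ and $\mu_0$, and $N$ is large enough in terms of $\mu$, $K$ and $\mu_0$. In the third, $C$ depends only on $\mu_0$, and $n$ is large enough in terms of $\mu$ and $\mu_0$.

\begin{itemize}
\item[(A)] {\it Every function with error at most $c\mu^2$ has rank at least $\exp(c\mu^2N)$.}

\item[(B)] {\it Some function with error at most $C\mu^2$ has rank bounded independently of $N$.}

\item[(C)] {\it Let $\pi$ be a non-crossing perfect matching of $\{1,\dots,2n\}$. There is a profile of length at most $C\mu^{-2}n\log n$, with islands of size one and two, which contains disjoint segments $V_1,\dots,V_{2n}$ in this order with the following property. With probability at least $1-1/n$ in the ensemble \eqref{Z}, the pairs $\{i,j\}$, $i\neq j$, for which an arc joins $V_i$ to $V_j$ are exactly those of $\pi$.}
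\end{itemize}

Thus the fugacity can be included to first order in $\mu$, and no formula of subexponential rank includes it to second order. For comparison with (C), we show that at $\mu=0$ the same island sizes need a length of order at least $n^2/\log n$ when $\pi$ consists of $n$ nested arcs.

The closest earlier results that we know concern particular solvable sequences. Bundschuh and Hwa \cite{BH} found that a hairpin favored contact by contact forms only above a nonzero bias. Guttal and Bundschuh \cite{GB} and Tamm and Nechaev \cite{TN} solved models of two homogeneous blocks, which bind through a second-order transition when their mutual pairing is strong enough. That transition is the physical reason for the exponent two in (A) and (B). Here, however, no pairing energies can be chosen, exponentially many selective profiles are needed, and the upper bound must cover every profile.

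Rank is a classical lower bound for the size of a transfer matrix \cite{Fliess,Nisan}. It is known to be exponential for brackets of several colors \cite{MS}, where a mismatch is forbidden outright. Combinatorial RNA design \cite{HMPS} likewise relies on the Watson--Crick rule. In our setting all nucleotides are alike and the stacking may be arbitrarily weak, and (A) holds even though $F$ may be wrong by an exponential factor.

Section \ref{sec:theory} constructs random profiles which bind their own mirror images much more strongly than those of one another. Section \ref{sec:app} proves (A), (B) and (C). Section \ref{sec:ext} describes what remains open, and section \ref{sec:con} concludes.

%===================
\section{Theory}
\label{sec:theory}
%===================

In this section all islands have size one or two. The letters $c$ and $C$ denote positive constants which depend only on $\mu_0$ and may change from line to line.

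\subsection{Marked diagrams}

Expanding $(1+v)^{\ell-k}$ turns \eqref{Z} into a sum over {\it marked diagrams}, in which any subset of the stackings is marked and each mark has weight $v$. A marked stacking uses up two islands of size two, and we draw it as a single {\it chord}. The chords cut the upper half-plane into faces, and the remaining islands of each face are paired among themselves with weight one. By \eqref{cheb}, a face with $p$ islands of size one and $p'$ of size two contributes
\be
\int s^{p}(s^2-1)^{p'}\,d\sigma .
\label{face}
\ee
This is the planar Wick expansion for the island operators $M_1$ and $M_1^2-1+\sqrt v\,M_2$, where $M_1$ and $M_2$ are independent Gaussian matrices. Two matrices therefore give $Z$ exactly for these island sizes. The vectors defined next are the corresponding Fock space vectors \cite{Voi}, but we need only their combinatorial description.

An {\it open diagram} on $B$ is a marked diagram in which some nucleotides, none of them under an arc, are left as free ends. An island consisting of two free ends may also be marked, with weight $\sqrt v$. Reading from the left, write $\mathsf a$ for each unmarked free end and $\mathsf b$ for each marked free island. Let $\psi_B$ be the vector, indexed by words in $\mathsf a$ and $\mathsf b$, whose entry is the total weight of the open diagrams with that word. Gluing free ends gives
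\be
Z(AB^*)=\ip{\psi_A}{\psi_B}.
\label{gram}
\ee
We put $\phi_B=\psi_B/\|\psi_B\|$, so that $0\le\ip{\phi_A}{\phi_B}\le1$.

More generally, a marked diagram on $B_1\cdots B_m$ consists of open diagrams on the blocks $B_i$ and a non-crossing matching of equal letters from different blocks. The {\it pattern} of this matching is determined by how many letters of each block are matched to the left and how many to the right. If all $|B_i|\le L$, there are at most $(L+1)^{2m}$ patterns. For each pattern, the sum over the letters is a contraction of the tensors $\psi_{B_i}$.

We will use the following {\it contraction bound}, which also underlies Haagerup's inequality \cite{Haa}. If every index is shared by two different tensors, the contraction is at most the product of their Euclidean norms. Indeed, by the Cauchy--Schwarz inequality, merging two tensors along all their common indices gives a tensor whose norm is at most the product of their norms, and merging preserves the hypothesis.

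\subsection{Generating functions}

For $i,n\ge1$, let $P_{i,n}$ consist of $n$ runs of $2i$ islands of size one, with one island of size two between successive runs. This profile is a palindrome of even length. We call $i$ its {\it type} and give it the weight $z_i^n$.

Fix a type and drop the index for the moment. A chord within $P_{i,n}$ encloses another profile of the same type. The total weight of a chord and its interior is thus $\omega=v\sum_n z^nZ(P_{i,n})$. A stretch of type $i$, summed over its length and its internal chords, contributes to the integrand of \eqref{face} the factor
\be
g(s)=\sum_{n\ge1}(zs^{2i})^n(s^2-1+\omega)^{n-1}
=\frac{zs^{2i}}{1-zs^{2i}(s^2-1+\omega)} .
\label{g}
\ee
Consequently
\be
\omega=\Gamma(\omega):=v\int g\,d\sigma ,
\label{fix}
\ee
an equation of the kind familiar from free convolution with a semicircle law \cite{Biane}.

Let us justify these sums. Put $\beta=1/(4^iz)$ and regard $\omega$ as a variable with $0\le\omega<\beta-3$. The series \eqref{g} then converges absolutely and uniformly in $s$, with $g\ge0$ and $\partial g/\partial\omega=g^2$. Hence $\Gamma$ is increasing and convex, and $\Gamma'=v\|g\|^2$, where the norm is that of $L^2(\sigma)$. Bounding the nesting depth of the chords gives the successive iterates of $\Gamma$ at $0$. If $\Gamma$ has a fixed point in this range, the sum over diagrams therefore converges to the least one. By convexity, a fixed point with $\Gamma'<1$ is the least one.

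Given $0<\delta\le1/2$, we now choose $z$ so that
\be
v\|g\|^2=1-\delta .
\label{tune}
\ee
All constants are independent of $\delta$ until we fix its value at the end of this section. The variable $y=1-s^2/4$ has density $\frac2\pi\sqrt{y/(1-y)}$ on $(0,1)$, and
\be
h:=1/g=\Delta+4y+\beta\big[(1-y)^{-i}-1\big],\qquad \Delta=\beta-3-\omega .
\label{h}
\ee
Fix an integer $R\ge3+3e^{\mu_0/2}$, and first treat $\beta\in[3,R]$ and $\Delta>0$ as independent. As $\Delta$ increases, $v\int h^{-2}d\sigma$ decreases from infinity to zero. Thus \eqref{tune} defines a continuous function $\Delta(\beta)$, and $h\ge\Delta$ gives $\Delta\le\sqrt{2v}$. The Cauchy--Schwarz inequality gives $v\int h^{-1}d\sigma\le\sqrt v$. The continuous map
\[
\beta\mapsto 3+\Delta(\beta)+v\int h^{-1}d\sigma
\]
therefore sends $[3,R]$ into itself. Any of its fixed points solves both \eqref{fix} and \eqref{tune}.

We use the $q=2^{56}$ types $1,R,\dots,R^{q-1}$. For each of them $h\ge\Delta+4y$ everywhere, and $h\le\Delta+Cy$ for $y\le1/2$. Since $\Delta$ is bounded, $\int h^{-2}d\sigma$ lies between $c\Delta^{-1/2}$ and $C\Delta^{-1/2}$. Then \eqref{tune} gives $cv^2\le\Delta\le Cv^2$. With $y_0=e^{-2\mu_0}v^2/2\le1/2$, we obtain
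\be
g_i\le Cv^{-2}\ \text{ everywhere},\qquad g_i\ge cv^{-2}\ \text{ for } y\le y_0 .
\label{size}
\ee
The set $\{y\le y_0\}$ has measure at least $cv^3$. Together with \eqref{tune}, this yields
\be
\int g_{i_1}\cdots g_{i_d}\,d\sigma\le C^dv^{3-2d}\quad(d\ge2),\qquad
\int g_i^2g_j^2\,d\sigma\ge cv^{-5}.
\label{faces}
\ee
For the first inequality, apply Cauchy--Schwarz to two of the factors and \eqref{size} to the others.

Different types stay apart as $v\to0$. For types $i<j$, equation \eqref{h} gives $d(h_j-h_i)/dy\ge3j-Ri\ge1$. Hence $|h_j-h_i|\ge y_0/8$ on at least half of the interval $[y_0/2,y_0]$. On that set $|g_i-g_j|=g_ig_j|h_j-h_i|\ge cv^{-2}$, and so
\be
1-v\ip{g_i}{g_j}=\delta+\frac v2\|g_i-g_j\|^2\ge c\qquad(i\ne j).
\label{apart}
\ee

Now let $w=(i_1,\dots,i_p)$ be a sequence of types, and define
\[
\mathcal Z(w)=\sum_{n_1,\dots,n_p\ge1}z_{i_1}^{n_1}\cdots z_{i_p}^{n_p}\,
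Z(P_{i_1,n_1}\cdots P_{i_p,n_p}).
\]
The chords joining different blocks cut each block into stretches of its own type, and the stretches are summed independently. All the chords between two given blocks are parallel, and successive ones enclose a face with two stretches. For blocks of types $i$ and $j$, a bundle of $r\ge1$ chords thus has weight $v^r\ip{g_i}{g_j}^{r-1}$. We collapse each bundle to one edge, in the way that stems are collapsed in \cite{CRU}, and arrive at
\be
\mathcal Z(w)=\sum_G\ \prod_{\{a,b\}\in G}\frac{v}{1-v\ip{g_{i_a}}{g_{i_b}}}
\ \prod_{\text{faces}}\ \int\prod_{\text{corners}}g\ d\sigma .
\label{graphs}
\ee
Here $G$ runs over the non-crossing simple graphs on $p$ points of a line. A vertex $a$ of degree $d$ has $d+1$ corners in the upper half-plane, each carrying the factor $g_{i_a}$.

\subsection{Nearly orthogonal profiles}

Let $w$ and $w'$ be sequences of $m$ types, and apply \eqref{graphs} to $ww'^*$. A graph with $E$ edges has $E+1$ faces and $2m+2E$ corners, and each face has at least two corners. Also $E\le4m$, because a non-crossing simple graph on $r\ge2$ vertices has at most $2r-3$ edges. The graph is determined by its lists of left and right degrees, so there are at most $\binom{6m}{2m}^2\le2^{12m}$ graphs.

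Let $\chi(w,w')$ be the largest number of edges joining equal types in any such graph. Each of these edges contributes $v/\delta$, and by \eqref{apart} every other edge contributes at most $Cv$. By \eqref{faces}, the total power of $v$ is
\[
E+3(E+1)-2(2m+2E)=3-4m
\]
for every graph. Therefore
\be
\mathcal Z(ww'^*)\le C^mv^{3-4m}\delta^{-\chi(w,w')} .
\label{upper}
\ee
For $w'=w$, consider the ladder with edges $\{a,2m+1-a\}$. It has two faces of the form $\int g_i^2d\sigma$ and $m-1$ faces of the form $\int g_i^2g_j^2d\sigma$. Its contribution $\Lambda_w$ satisfies
\be
\Lambda_w\ge c^mv^{3-4m}\delta^{-m}.
\label{ladder}
\ee
The powers of $v$ in \eqref{upper} and \eqref{ladder} agree, which will let us fix $\delta$ independently of $\mu$.

We next bound the length of the profiles that contribute to $\Lambda_w$. Multiply every $z_i$ by $e^t$. Since $\Gamma'=1-\delta$, the implicit function theorem continues the solution of \eqref{fix}, with $\Gamma'<1$, to small $|t|$. Denoting the derivative at $t=0$ by a dot, we find
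\[
\dot g=g+g^2(s^2-1+\omega+\dot\omega),\qquad
\dot\omega=v\int\dot g\,d\sigma\le\omega+(1-\delta)(3+\omega+\dot\omega).
\]
Thus $\dot\omega\le C/\delta$ and $\dot g\le Cg/(\delta v^2)$. Each face factor and each edge factor of the ladder then has logarithmic derivative at most $C/(\delta^2v^2)$. The logarithmic derivative of $\Lambda_w$ is the mean total number of runs in the configurations that it counts, and the length is at most $C$ times the number of runs. By Markov's inequality, at least half of $\Lambda_w$ comes from profiles of total length at most $C_1m/(\delta^2v^2)$, for a constant $C_1$.

Given a large $L$, put $m=\lfloor\delta^2v^2L/C_1\rfloor$. Let $\mathcal B_w$ be the family of profiles $B=P_{i_1,n_1}\cdots P_{i_m,n_m}$ with types $w$ and $|B|\le L$, with the weights $z_B=\prod_a z_{i_a}^{n_a}$. Set $Y_w=\sum_{B\in\mathcal B_w}z_B\psi_B$. By \eqref{gram},
\[
\|Y_w\|^2\ge\Lambda_w/2,\qquad \ip{Y_w}{Y_{w'}}\le\mathcal Z(ww'^*).
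\]
We define a random profile by choosing $w$ uniformly, and then choosing $B\in\mathcal B_w$ with probability proportional to $z_B\|\psi_B\|$. The conditional mean of $\phi_B$ is $Y_w/\sum z_B\|\psi_B\|$, and the denominator is at least $\|Y_w\|$. For two independent samples, \eqref{upper} and \eqref{ladder} give
\be
\E\big[\ip{\phi_B}{\phi_{B'}}\,\big|\,w,w'\big]\le C_2^m\,\delta^{\,m-\chi(w,w')}
\label{cond}
\ee
with a constant $C_2\ge1$. We now fix $\delta=(4C_2)^{-2}$, so that \eqref{cond} is at most $4^{-m}$ whenever $\chi\le m/2$.

It remains to see that larger values of $\chi$ are rare. A non-crossing graph with more than $m/2$ edges contains a forest with more than $m/4$ edges, by the bound $2r-3$ applied to each component. The probability that all its edges join equal types is therefore at most $q^{-m/4}$. Hence $\chi>m/2$ has probability at most $2^{12m}q^{-m/4}=4^{-m}$, and the mean overlap is at most $2\cdot4^{-m}$.

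We have proved the following. {\it There is $\alpha>0$, depending only on $\mu_0$, such that for every $L\ge L_0(\mu)$ some random profile $B$ satisfies}
\be
\E\,\ip{\phi_B}{\phi_{B'}}\le\gamma:=e^{-\alpha v^2L}
\label{code}
\ee
{\it for an independent copy $B'$. The profile has even length at most $L$, its islands have size one or two, and its first and last islands have size one.}

%===================
\section{Application}
\label{sec:app}
%===================

\subsection{Lower bound on the rank}

Take $L=\lfloor N/2\rfloor$ and draw $D=\lceil\gamma^{-1/4}\rceil$ independent profiles from \eqref{code}. For some outcome $B_1,\dots,B_D$ we have
\be
\sum_{i\ne j}\frac{Z(B_iB_j^*)}{\sqrt{Z(B_iB_i^*)\,Z(B_jB_j^*)}}\le D^2\gamma\le4\gamma^{1/2}.
\ee
Every profile $B_iB_j^*$ has length at most $N$ and a positive partition function.

Suppose that $F$ has error $\varepsilon\le\alpha v^2/18$. Since $N\le3L$, we have $e^{2\varepsilon N}\le\gamma^{-1/3}$. Consider the $D\times D$ matrix with entries
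\[
F(B_iB_j^*)\big/\big(\|\psi_{B_i}\|\,\|\psi_{B_j}\|\big).
\]
Its diagonal entries are at least $e^{-\varepsilon N}$. Its other entries are positive and have sum at most $4e^{\varepsilon N}\gamma^{1/2}$. As soon as $4\gamma^{1/6}<1$, the matrix is strictly diagonally dominant and hence invertible. The rank of $F$ is then at least
\be
D\ge e^{\alpha v^2N/12}.
\ee
Since $v\ge|\mu|$, this proves (A).

\subsection{A formula with error of order $\mu^2$}
\label{sec:match}

We now allow islands of any size up to $K$. We may assume that $v\le v_0$ for a small $v_0=v_0(K)$. Indeed, every nonzero $Z(W)$ lies between $1$ and $(2e^{\mu_0/2})^{N}$, so the function $F=1$ proves (B) for $v>v_0$. In the rest of this subsection, $c$ and $C$ depend only on $K$.

We need two estimates on \eqref{cheb}. For $r_1,\dots,r_t\in\{1,\dots,K\}$ and $0\le j<K$, put
\[
p_j=\int U_j(s/2)\prod_{i=1}^t\frac{U_{r_i}(s/2)}{r_i+1}\,d\sigma .
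\]
With $s=2\cos\theta$ we have $d\sigma=\frac2\pi\sin^2\theta\,d\theta$, and each factor of the product has modulus at most $1-c\sin^2\theta$. If $\sum r_i$ is even, the product is symmetric about $\theta=\pi/2$. It is at least $1/2$ for $\theta\le c/\sqrt t$, positive for $\theta<\pi/(K+1)$, and exponentially small in $t$ on the rest of $[0,\pi/2]$. Hence, for some $t_0=t_0(K)$,
\be
p_j\le C(1+t)^{-3/2}\ \text{ always},\qquad
p_0\ge c\,t^{-3/2}\ \text{ if $\textstyle\sum r_i$ is even and } t\ge t_0 .
\label{local}
\ee

Fix a profile $W$ with nucleotides $1,\dots,n$. Let $Z(a,b)$ be the partition function of the profile induced on $(a,b]$, with $Z(a,a)=1$. Let $H(x,x')$ be the total weight of the marked diagrams on $(x,x']$ in which $(x+1,x')$ and $(x+2,x'-1)$ form a marked stacking. It vanishes unless $x'-x\ge4$ is even and the interval contains a bridge. Deleting the two arcs destroys at most one further stacking, so
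\be
H(x,x')\le v(1+v)\,Z(x+2,x'-2).
\label{H}
\ee

From a marked diagram on $(a,b]$, remove the maximal intervals spanned by marked stackings. What is left of each island is a single interval, which we call its {\it remnant}. The remnants carry an arbitrary diagram without marks. Thus
\be
Z(a,b)=\sum\ \prod_i H(x_i,x_i')\ Z_0(\text{remnants}),
\label{decomp}
\ee
where the sum is over families of disjoint intervals $(x_i,x_i']\subset(a,b]$.

We turn this sum into a Markov chain on the positions $0,\dots,n$. For $a<n$, let $\bar a$ be the last nucleotide of the island containing $a+1$. There are two kinds of moves from $a$:
\begin{itemize}
\item A {\it plain move} goes to $\bar a$. It leaves a remnant of size $r=\bar a-a$ and has weight $r+1$.
\item A {\it jump} over $(x,x']$, with $a\le x<\bar a$, goes to $x'$. It leaves a remnant of size $r=x-a$ and has weight $(r+1)H(x,x')$.
\end{itemize}
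Let $\Phi(a)$ be the total weight of the sequences of moves from $a$ to $n$, with $\Phi(n)=1$. This function is nonincreasing. Indeed $\Phi(a)\ge\Phi(\bar a)$, and for $a<a'<\bar a$ every move from $a'$ has a heavier counterpart from $a$ with the same destination. The chain makes a move from $a$ to $a'$ with probability equal to its weight times $\Phi(a')/\Phi(a)$.

Let $X_t$ be the position after $t$ moves, and let $\nu_t$ be the number of plain moves among them. In expectations, terms with $t$ beyond the arrival at $n$ are omitted. A term of \eqref{decomp} is a sequence of $t$ moves from $a$, followed by a last remnant of size $j=b-X_t<K$. Its value is the probability of the sequence times $p_j\,\Phi(a)/\Phi(X_t)$, where $p_j$ is formed from the nonempty remnants of the moves. There are at least $\nu_t$ of these. For any nonnegative nondecreasing function $f$, the bound \eqref{local} gives
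\be
\sum_{b\ge a}Z(a,b)\frac{\Phi(b)}{\Phi(a)}f(b)
\le C\sum_{t\ge0}\E_a\big[(1+\nu_t)^{-3/2}f(X_t+K)\big].
\label{green}
\ee
Combining this with \eqref{H} and the monotonicity of $\Phi$, we obtain
\be
\E_a\big[f(X_1);\ \text{jump}\big]
\le Cv\max_{a<a'\le a+K+1}\ \sum_{t\ge0}\E_{a'}\big[(1+\nu_t)^{-3/2}f(X_t+K+2)\big].
\label{jump}
\ee

We use \eqref{jump} twice. First, suppose that the probability of a jump is at most $1/2$ at every position beyond $a$. By Hoeffding's inequality, a chain started beyond $a$ makes $t$ moves with $\nu_t<t/4$ with probability at most $e^{-t/8}$. Taking $f=1$ shows that the probability of a jump at $a$ is at most $Cv$, which is at most $1/2$ if $v_0$ is small. By downward induction this holds at every position. In particular $\Phi(a)\le(2K+2)\Phi(\bar a)$, and hence
\be
\Phi(a)\le(2K+2)^{b-a}\,\Phi(b)\qquad(a\le b).
\label{crude}
\ee
Moreover, \eqref{green} with $f=1$ now gives
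\be
Z(a,b)\le C\,\Phi(a)/\Phi(b).
\label{Zup}
\ee

Second, let
\[
\zeta=\max_a\E_a\big[1-e^{-v^2(X_1-a)}\big],
\]
and take $f(x)=1-e^{-v^2(x-a)}$ for $x\ge a$ in \eqref{jump}. The function $1-e^{-x}$ is subadditive, so
\[
\E_{a'}f(X_t+K+2)\le u_t:=\min(1,Cv^2+t\zeta).
\]
Separating the event $\nu_t<t/4$, we bound the sum in \eqref{jump} by
\[
\sum_{t\ge0}\Big[C(1+t)^{-3/2}u_t+e^{-t/16}\sqrt{u_t}\Big]\le C\sqrt{v^2+\zeta}\,.
\]
Plain moves contribute at most $Kv^2$ to $\zeta$. Therefore
\be
\zeta\le Kv^2+Cv\sqrt{v^2+\zeta}\,,\qquad\text{and so}\qquad\zeta\le Cv^2 .
\ee
With $\lambda=\lceil v^{-2}\rceil$, a move is thus longer than $\lambda$ with probability at most $Cv^2$, whatever the profile. We take $v_0$ so small that this bound is at most $1/2$ and $\lambda\ge Kt_0$.

This gives a converse to \eqref{Zup}. Let $L=b-a\ge2\lambda$ be even, and stop the chain started at $a$ at its first position $X\ge b-2\lambda$. With probability at least $(1-Cv^2)^L$, no move up to that time is longer than $\lambda$, and then $X\le b-\lambda$. The intervals jumped over define a term of \eqref{decomp}, and different stopped sequences define different terms. Such a term has between $t_0$ and $L$ nonempty remnants, of even total size. By \eqref{local}, its value is at least $cL^{-3/2}$ times the weight of the stopped sequence. Using \eqref{crude} to compare $\Phi(X)$ with $\Phi(b)$, we get
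\[
Z(a,b)\ge cL^{-3/2}(1-Cv^2)^L(2K+2)^{-2\lambda}\,\Phi(a)/\Phi(b).
\]
Hence there is an even $L_1=L_1(v,K)$ such that
\be
\Big|\log Z(a,b)-\log\frac{\Phi(a)}{\Phi(b)}\Big|\le Cv^2(b-a)
\qquad\text{for even } b-a\ge L_1 .
\label{additive}
\ee

We can now write down the formula. It cuts the backbone into pieces of length $L_1$ and folds them separately:
\be
F(W)=\prod_{j=1}^{\lfloor n/L_1\rfloor}Z\big((j-1)L_1,\,jL_1\big).
\ee
Suppose $Z(W)>0$. Apply \eqref{additive} to each factor and to $(0,n]$, and apply \eqref{crude} to the incomplete last piece. The ratios of $\Phi$ telescope, and
\[
|\log F(W)-\log Z(W)|\le Cv^2n+CL_1 .
\]
This bound is trivially true for $n<L_1$ as well. Thus $F$ has error at most $Cv^2$ for large $N$. Finally, $F(AB)=F(A)F(A'B)$, where $A'$ is the incomplete last piece of $A$. There are at most $2^{L_1}$ possibilities for $A'$, so the rank is at most $2^{L_1}$. This proves (B).

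\subsection{Programming a fold}

We return to islands of size one and two, with constants depending only on $\mu_0$. We prove (C) by a random choice of profile and a Peierls argument. A {\it loop} of a matching means a face of its arc diagram, including the exterior one.

Replace each arc of $\pi$ by three parallel arcs. While some loop is bordered by more than three arcs, draw a new arc over two neighboring arcs inside it. This adds at most $2n$ arcs, so there are at most $5n$ in all. Then replace each arc by a {\it helix} of $r$ parallel arcs, which we call {\it links}. The loops and links are the vertices and edges of a tree of maximum degree three.

For each link $f$, draw an independent profile $B_f$ from \eqref{code}. Write $B_f$ at the left end of $f$ and $B_f^*$ at its right end, and let $W$ be the concatenation of all these blocks. For $\{i,j\}\in\pi$, let $V_i$ and $V_j$ be the two sides of the middle one of its three helices.

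In a diagram on $W$, call $f$ {\it intact} if an arc joins $B_f$ to $B_f^*$, and {\it broken} otherwise. Suppose that every helix has an intact link. Then $V_i$ is joined to $V_j$ for each $\{i,j\}\in\pi$. The arcs in the two neighboring helices separate $V_i\cup V_j$ from all the other segments. It therefore suffices to show that no helix is likely to be entirely broken.

Let $S$ be a connected set of links containing $j\ge1$ whole helices, and let $\partial S$ be the set of the other links adjacent to it. The whole helices form a subtree, which meets at most $3(j+1)-2j=j+3$ other helices. Each of those contributes one link to $\partial S$, so
\be
|\partial S|\le j+3\le4|S|/r .
\label{boundary}
\ee
We bound the probability that $S$ is broken and $\partial S$ is intact.

For every $f\in\partial S$, choose an arc joining $B_f$ to $B_f^*$. There are at most $L^2$ choices for each $f$, and only arcs enclosing an even number of nucleotides can occur. Condition on the presence of the chosen arcs. They bound a region whose nucleotides form a profile $W_S$. It consists of the $2|S|$ blocks of $S$ and, for each $f\in\partial S$, one fragment of $B_f$ and one of $B_f^*$, possibly empty. Each chosen arc forms at most one stacking with an arc of the region. The conditional probability that $S$ is broken is therefore at most
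\be
(1+v)^{|\partial S|}\,Z_{\rm br}(W_S)/Z(W_S),
\label{ratio}
\ee
where $Z_{\rm br}$ counts only the diagrams in which all links of $S$ are broken.

Since all blocks have even length, the two fragments belonging to one link have even total length. A nonempty fragment contains an end of its block, which is an island of size one. The two fragments can therefore be matched among themselves. Matching each block of $S$ only with itself and its partner, we obtain
\be
Z(W_S)\ge\prod_{f\in S}\|\psi_{B_f}\|^2 .
\label{native}
\ee

Next, expand $Z_{\rm br}(W_S)$ in at most $(L+1)^{4|S|+4|\partial S|}$ patterns, and divide by the right side of \eqref{native}. Average over the $B_f$ with $f\in S$, keeping the other blocks fixed. The two blocks of each link of $S$ are then replaced by the single tensor
\be
\rho=\E\,[\phi_B\otimes\phi_{B^*}],\qquad
\|\rho\|^2=\E\,\ip{\phi_B}{\phi_{B'}}^2\le\gamma .
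\ee
Because the link is broken, no index of this tensor is contracted with another index of the same tensor. The contraction bound thus applies. A fragment $A$ has $\|\psi_A\|^2=Z(AA^*)\le(4+4v)^L$. Summing \eqref{ratio} over the chosen arcs, we find that the mean probability of $S$ being broken with $\partial S$ intact is at most
\be
C_3^{\,L|\partial S|}\,\big[(L+1)^4\gamma^{1/2}\big]^{|S|}
\label{peierls}
\ee
for a constant $C_3$.

Fix $L\ge L_0(\mu)$ so large that $16(L+1)^4\le\gamma^{-1/8}$, and put
\[
r=\Big\lceil\frac{4\log(10n^2)}{\alpha v^2L}\Big\rceil .
\]
For large $n$ we have $C_3^{4L/r}\le\gamma^{-1/8}$. A link is adjacent to at most four others, so it lies in at most $16^p$ connected sets of $p$ links. If a helix is entirely broken, its component among the broken links is a set $S$ as above. By \eqref{boundary} and \eqref{peierls}, the mean probability that this happens is at most
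\[
5n\sum_{p\ge r}\gamma^{p/4}\le10n\,\gamma^{r/4}\le1/n .
\]
Some choice of the blocks does at least as well as the mean. Its length is at most $10nrL\le C\mu^{-2}n\log n$ for large $n$, which proves (C).

Let us compare this with $\mu=0$, still for islands of size one and two. In each island, the nucleotides that close arcs precede those that open arcs. Choose one of the $k_a+1$ such splittings uniformly and independently for each island, and call the running excess of openings over closings the height. A uniform diagram is obtained by conditioning the height to stay nonnegative and end at zero. For a profile of large even length $N$, this event has probability at least $cN^{-3/2}$ by \eqref{local}.

Before the conditioning, the height at the bridges has independent centered increments bounded by $k_a$, and $\sum k_a^2\le2N$. By the maximal form of Hoeffding's inequality, a uniform diagram contains $n$ nested arcs with probability at most
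\be
CN^{3/2}e^{-n^2/(4N)} .
\ee
Realizing the nested matching with probability $1/2$ therefore requires $N\ge cn^2/\log n$.

%===================
\section{Possible extensions}
\label{sec:ext}
%===================

Our results concern the worst case over profiles. They leave intact the generating functions of \cite{CRU}, in which the island sizes are summed over. We have also made no attempt to optimize the constants. The value $\mu\simeq-3.6$ is covered, but the bounds give no useful numbers for molecules of realistic length. A numerical study of \eqref{graphs} with a few types might show at what length the selective binding becomes visible.

Three restrictions could perhaps be removed. First, the constant in (B) depends on the largest island size. A uniform version would have to account for the long-range constraint that a very large island imposes even at $\mu=0$. Second, both bounds use $v>0$, so the repulsive case $\mu>0$ remains open. Third, (C) fixes the branching pattern and leaves individual base pairs free to fluctuate. We do not know whether its length $\mu^{-2}n\log n$ is optimal.

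%===================
\section{Conclusion}
\label{sec:con}
%===================

We have determined, up to constants, how far the Chebyshev formula for island diagrams extends to a stem fugacity below one. For bounded $|\mu|$ and bounded island sizes, a transfer matrix of size independent of the length reproduces the free energy per nucleotide of long profiles within $O(\mu^2)$. No formula of subexponential rank, and in particular no one-matrix model, improves this order. The obstruction is that exponentially many profiles recognize their own mirror images as soon as $\mu<0$. The same profiles allow any branching pattern to be programmed through the island sizes alone.

\begin{thebibliography}{99}

\bibitem{DLMW} K.~E. Deigan, T.~W. Li, D.~H. Mathews and K.~M. Weeks, {\it Accurate SHAPE-directed RNA structure determination}, Proc. Natl. Acad. Sci. USA {\bf 106}, 97 (2009).

\bibitem{CRU} S.~K. Choi, C. Rim and H. Um, {\it RNA substructure as a random matrix ensemble}, arXiv:1612.07468.

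\bibitem{Choi} S.~K. Choi, {\it Motzkin path on RNA abstract shapes}, arXiv:1907.07334.

\bibitem{BKZ} AJ Bu, M. Kauers and D. Zeilberger, {\it Statistical analysis of hairpins and basepairs in RNA secondary structures}, arXiv:2602.19255.

\bibitem{BH} R. Bundschuh and T. Hwa, {\it RNA secondary structure formation: a solvable model of heteropolymer folding}, arXiv:cond-mat/9903089.

\bibitem{GB} V. Guttal and R. Bundschuh, {\it Model for folding and aggregation in RNA secondary structures}, arXiv:physics/0504140.

\bibitem{TN} M.~V. Tamm and S.~K. Nechaev, {\it Necklace-cloverleaf transition in associating RNA-like diblock copolymers}, arXiv:cond-mat/0606501.

\bibitem{Fliess} M. Fliess, {\it Matrices de Hankel}, J. Math. Pures Appl. {\bf 53}, 197 (1974).

\bibitem{Nisan} N. Nisan, {\it Lower bounds for non-commutative computation}, in Proc. 23rd ACM Symposium on Theory of Computing (1991), p.~410.

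\bibitem{MS} R. Movassagh and P.~W. Shor, {\it Supercritical entanglement in local systems: counterexample to the area law for quantum matter}, Proc. Natl. Acad. Sci. USA {\bf 113}, 13278 (2016).

\bibitem{HMPS} J. Hale\v{s}, J. Ma\v{n}uch, Y. Ponty and L. Stacho, {\it Combinatorial RNA design: designability and structure-approximating algorithm}, arXiv:1502.03201.

\bibitem{Voi} D. Voiculescu, {\it Limit laws for random matrices and free products}, Invent. Math. {\bf 104}, 201 (1991).

\bibitem{Haa} U. Haagerup, {\it An example of a non nuclear $C^*$-algebra, which has the metric approximation property}, Invent. Math. {\bf 50}, 279 (1979).

\bibitem{Biane} P. Biane, {\it On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. {\bf 46}, 705 (1997).

\end{thebibliography}

\end{document}
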